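# Weak Distributive Laws with a Linear or Flat Side Are Intractable under Categorical Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Duc and Brieulle seek a tractable description logic by describing each constructor with categorical properties and discarding some of them, notably distributivity of conjunction over disjunction. We ask whether a weaker law could be kept instead. We consider nontrivial logics in which every concept is an object, conjunction is a product and disjunction is a coproduct. Suppose that such a logic satisfies a law $P\sqsubseteq Q$ over $\sqcap,\sqcup$ that does not follow from the product and coproduct properties. We prove two lower bounds, both for arbitrary $Q$.

1. If $P$ is *linear*, that is, it never conjoins two disjunctions, then subsumption is coNP-hard, already for acyclic definitions.
2. If $P$ is *flat*, that is, a conjunction of disjunctive normal forms, then subsumption with respect to ontologies is not in polynomial time, assuming the Exponential Time Hypothesis.

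The dual statements hold too. In particular, the word problem is coNP-hard in every nontrivial variety of lattices that is locally finite, modular, $n$-distributive or semidistributive. Laws of other shapes remain open.

## 1 Introduction

Adding disjunction or negation to $\mathcal{EL}$ destroys tractability (Baader et al., 2005). Le Duc and Brieulle (2025) conjecture that interactions between constructors are responsible. One of the two interactions that they single out is

$$A\sqcap(B\sqcup C)\sqsubseteq (A\sqcap B)\sqcup(A\sqcap C).\tag{1}$$

Without (1), products and coproducts only make the concepts into a lattice, and entailment over all lattices is decidable in polynomial time (Hunt et al., 1987; Cosmadakis, 1988). However, infinitely many theories lie between lattices and distributive lattices. A designer would like to keep as much of (1) as tractability permits.

**Example 1.** The following laws hold under the set semantics and fail in some lattice.

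- The modular law $A\sqcap(B\sqcup(A\sqcap C))\sqsubseteq (A\sqcap B)\sqcup C$.
- The $n$-distributive law $A\sqcap\bigsqcup_{i=0}^nB_i\sqsubseteq\bigsqcup_j\bigl(A\sqcap\bigsqcup_{i\ne j}B_i\bigr)$, which becomes weaker as $n$ grows.
- With $U=A\sqcup B$ and $V=C\sqcup D$, the law $U\sqcap V\sqsubseteq(A\sqcap V)\sqcup(B\sqcap V)\sqcup(C\sqcap U)\sqcup(D\sqcap U)$.

The first two have a linear left side, and all three have a flat one. ∎

We show that no law with a linear or flat left side can be kept, however weak its right side is. For linear sides the lower bound is coNP-hardness. For flat sides it rests on the Exponential Time Hypothesis (ETH). Roles, negation and further properties of the logic do not affect either bound.

The difficulty is that a weak law need not justify any case distinction directly, and need not impose distributivity on any part of a model. Both proofs therefore argue indirectly. If reasoning is easy, then there are models that are locally Boolean although they describe an unsatisfiable problem. From these models we build counterexamples to laws of increasing depth, until we reach the given law.

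Section 2 states the results. Sections 3 and 4 treat linear and flat sides, and are independent of each other. Section 5 derives consequences, Section 6 discusses related work, and Section 7 describes what is left open.

## 2 Categorical Semantics of Conjunction and Disjunction

A preorder category with binary products and coproducts is a lattice once isomorphic objects are identified. We write $\wedge,\vee,\le$ for $\sqcap,\sqcup,\sqsubseteq$. *Terms* are built from variables (concept names) with $\wedge$ and $\vee$.

**Definition 1 (logic).** A *logic* is a class $\mathcal K$ of lattices, at least one of which has more than one element. A finite set $\mathcal O$ of inclusions between terms *entails* $S\le T$ if every valuation in a member of $\mathcal K$ that satisfies $\mathcal O$ satisfies $S\le T$. A *law* of $\mathcal K$ is an inclusion entailed by $\varnothing$. An inclusion is *trivial* if it holds in all lattices.

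If a description logic has further constructors, let $\mathcal K$ be the class of lattice reducts of its models. Our lower bounds then hold for its $\sqcap,\sqcup$-fragment. No closure, finiteness or axiomatizability assumption is made on $\mathcal K$. We do require that all concepts are objects, so that laws apply to arbitrary concepts. Saturation over a restricted set of objects is outside this definition.

**Definition 2.** *Linear* terms are given by the grammar $P::=x\mid P\vee P\mid x\wedge P$, up to associativity and commutativity. A term is *flat* if it is a meet of joins of meets of variables.

**Theorem 1.** *If a logic has a nontrivial law $P\le Q$ with $P$ linear, then its entailment problem is coNP-hard. This holds already when $\mathcal O$ consists of acyclic definitions.*

**Theorem 2.** *Assume ETH. If a logic has a nontrivial law $P\le Q$ with $P$ flat, then its entailment problem is not decidable in polynomial time.*

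Reversing the order gives the same conclusions when $P$ is arbitrary and $Q$ is the dual of a linear or flat term.

We use two facts that follow by induction on terms. An inclusion $P\le x$ is trivial iff it holds in the two-element lattice. For a set $Y$ of variables, $\bigwedge Y\le Q$ is trivial iff $Q$ is true when exactly the variables in $Y$ are true.

## 3 Laws with a Linear Side

Fix a logic $\mathcal K$.

### 3.1 Frames

**Definition 3 (frame).** A *frame* has finitely many symbols, divided into *rows* and *columns*. It has a root row $\mathsf r$, a root column $\mathsf m$, and a set of *marked* columns containing $\mathsf m$. It has finitely many constraints of two kinds:

- *covers* $a\le a_1\vee\dots\vee a_k$ between rows, where the relation from $a$ to the $a_j$ is acyclic;
- *rules* $e_1\wedge\dots\wedge e_k\le c$, where $c$ is a column and the $e_j$ are rows or columns.

A *solution* in $L\in\mathcal K$ assigns an element to each row and an increasing sequence $c^0\le c^1\le\cdots$ to each column. The covers must hold, and each rule must hold in the form $\bigwedge_j e_j^d\le c^{d+1}$ for all $d$, where $a^d=a$ for a row $a$.

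The frame is *void with bound $D$* if $\mathsf r\le\mathsf m^D$ in all solutions. It is *open* if it is not void with any bound.

If the rules hold only with *delay* $k$, that is, with $c^{d+k}$ on the right, then keeping the stages $0,k,2k,\dots$ gives a solution.

**Lemma 1.** *From a frame and $D$ in unary, one can compute in polynomial time acyclic definitions and an inclusion that they entail iff the frame is void with bound $D$.*

*Proof.* Take fresh variables $y_a$ and $z$, and define

$$\hat a\equiv y_a\wedge\bigwedge_{\text{covers of }a}\ \bigvee_j\hat a_j,\qquad \hat c^{\,0}\equiv z,\qquad \hat c^{\,d+1}\equiv\hat c^{\,d}\vee\bigvee_{\text{rules for }c}\ \bigwedge_j\hat e_j^{\,d}.$$

The inclusion is $\hat{\mathsf r}\le\hat{\mathsf m}^D$, and only stages up to $D$ are output. Every valuation yields a solution. Conversely, given a solution, put $y_a=a$ and $z=\bigwedge_c c^0$. Then $\hat a=a$ and $\hat c^{\,d}\le c^d$. ∎

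**Definition 4 (composition).** The frame $E\circ\Pi$ has the rows and covers of both frames, and a cover $a\le\mathsf r_\Pi$ for each row $a$ of $E$. It has the columns and rules of $E$. Each marked column $c$ of $E$ *carries* its own copy of the columns and rules of $\Pi$, in which $\mathsf m_\Pi$ is identified with $c$. The roots and marks are those of $E$.

We call $E$ *persistent* if $E\circ\Pi$ is open for every open $\Pi$.

A persistent frame is open: take for $\Pi$ one row and one column with no constraints.

### 3.2 Trees

Let $T$ be a finite rooted tree with root $\epsilon$. A set of nodes is *closed* if it contains each inner node all of whose children it contains. Let $\mathcal X$ be the family of closed sets that omit $\epsilon$.

For $X\in\mathcal X$, the frame $E(T,X)$ has a row $a_p$ for each node, with root row $a_\epsilon$. Each inner node $p$ has the cover $a_p\le\bigvee_{q\text{ child of }p}a_q$. There is an unmarked column $c_Y$ for each closed $Y$, and one marked column $\mathsf m$. The rules are

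$$a_p\le c_Y\ \ (p\in Y),\qquad c_Y\wedge c_{Y'}\le c_Z\ \ (Y\cap Y'\subseteq Z),\qquad c_X\le\mathsf m,\qquad a_\epsilon\wedge\mathsf m\le c_\varnothing .$$

**Lemma 2.** *If $\mathcal K$ has a nontrivial law $P\le Q$ with $P$ linear, then some $E(T,X)$ is void.*

*Proof.* Write $P=P_\epsilon$ along a tree, where $P_p=\bigwedge V_p\wedge\bigvee_{q\text{ child of }p}P_q$ and $V_p$ is a set of variables. At a leaf the join is absent and $V_p\neq\varnothing$.

In the lattice of closed sets, interpret $x$ by the closure of $\{p:x\in V_p\}$. Let $\tilde S$ be the value of a term $S$. The set of nodes $p$ for which $P_p\le S$ is trivial is closed, so by induction on $S$ it contains $\tilde S$. Hence $X=\tilde Q$ omits $\epsilon$.

In a solution of $E(T,X)$, put $x=c_\varnothing^0\vee\bigvee\{a_p:x\in V_p\}$. The covers give $a_p\le P_p$. The rules give $S\le c^{\,d}_{\tilde S}$, where $d$ depends only on $S$. Thus $a_\epsilon\le P\le Q\le c_X^{\,d}\le\mathsf m^{d+1}$. ∎

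Suppose now that $\epsilon$ has children. We unfold the rules that exclude $\epsilon$ to a finite depth $g$.

The frame $F(g,X)$ has the same rows and covers as $E(T,X)$. It has an unmarked column $c_Y$ for each closed subset $Y$ of the forest $T\setminus\{\epsilon\}$. It has marked columns $k_{e,Z}$ for $0\le e<g$ and $Z\in\mathcal X$, and the root column $k_{g,X}$. Its rules are all instances of the following that involve existing columns:

$$a_p\le c_Y\ \ (p\in Y\cup\{\epsilon\}),\qquad c_Y\wedge c_{Y'}\le c_Z\ \ (Y\cap Y'\subseteq Z),$$

$$a_p\le k_{e,Z}\ \ (p\in Z),\qquad k_{e,Z'}\wedge c_Z\le k_{e+1,Z}.$$

**Lemma 3.**

1. *If $T$ has one node, then $E(T,\varnothing)$ is persistent.*
2. *$F(0,X)$ is persistent.*
3. *If $F(g,X)$ is persistent for all $g$, then so is $E(T,X)$.*

*Proof.* For Items 1 and 2, take a solution of $\Pi$ with roots $r,m$, and use it as the copy carried by the root column. For Item 1, put $a_\epsilon=c_{\{\epsilon\}}=r$ and $c_\varnothing=r\wedge m$. For Item 2, put $c_Y=r$, put $a_p=r\wedge m^0$ for $p\in X$, and put $a_p=r$ otherwise. The covers hold because an inner node outside $X$ has a child outside $X$.

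For Item 3, let $\Pi$ be open, fix $D$, and put $g=2D$. Take a solution of $F(g,X)\circ\Pi$ with $a_\epsilon\not\le k_{g,X}^{2D}$. For a column $\kappa$ of $\Pi$, let $\kappa_{e,Z}$ be the copy carried by $k_{e,Z}$, and put

$$\bar\kappa_Z^{\,d}=\bigwedge_{e\ge d}\kappa^d_{e,Z}.$$

The meet ranges over existing columns. An empty meet stands for the join of all rows and all values at stage $d$. These sequences increase and satisfy the rules of $\Pi$ for each $Z$.

Write $\bar k_Z$ for the sequence obtained from $\kappa=\mathsf m_\Pi$. It satisfies $\bar k^{\,d}_{Z'}\wedge c_Z^d\le\bar k_Z^{\,d+1}$ for all $Z,Z'\in\mathcal X$.

Now interpret the column of $E(T,X)$ indexed by $Y\cup\{\epsilon\}$ as $c_Y$, and the one indexed by $Z\in\mathcal X$ as $c_Z\wedge\bar k_Z$. Let the root column be $\bar k_X$, carrying the sequences $\bar\kappa_X$. All rules of $E(T,X)\circ\Pi$ hold with delay $2$. Since $\bar k_X^{2D}\le k_{g,X}^{2D}$, this frame is not void with bound $D$. ∎

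### 3.3 Simulating case distinctions

**Lemma 4.** *Assume that $F(g,Z)$ is persistent for every $Z\in\mathcal X$. Assume also that the frames $E(T_j,\cdot)$ are persistent for the subtrees $T_j$ at the children $j$ of $\epsilon$. If some $F(g+1,X)$ is not persistent, then entailment from acyclic definitions is coNP-hard.*

*Proof.* Let $\Pi$ be open and let $F(g+1,X)\circ\Pi$ be void with bound $D_0$. Choose a child $j\notin X$ of $\epsilon$, and list $\mathcal X=\{X_1,\dots,X_N\}$. Put $G_0=E(T_j,X\cap T_j)$ and $G_b=F(g,X_b)$ for $1\le b\le N$. All these data are fixed. We reduce from unsatisfiability of a nonempty 3-CNF $\varphi$ in the variables $x_1,\dots,x_n$.

**Step 1: an open frame $M_n$.** For $1\le i\le n$ and $0\le b\le N$, take a copy $(i,b)$ of $G_b\circ\Pi$. All copies share the rows of $\Pi$. They also share their root column $m$ and the copy of $\Pi$ that it carries. Add rows $s_1,\dots,s_{n+1}$ and the following covers:

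- $s_i\le r_{i,b}$, where $r_{i,b}$ is the root row of copy $(i,b)$;
- $a\le s_{i+1}$ for each row $a$ of $G_b$ in copy $(i,b)$;
- $s_{n+1}\le\mathsf r_\Pi$.

The roots are $s_1$ and $m$. This frame $M_n$ has size $O(n)$.

To see that it is open, start from $\Pi$ and repeatedly replace the current frame $\Pi'$ by $G_b\circ\Pi'$. Do this in $n$ rounds, each running through $b=0,\dots,N$. By persistence the result is open.

Its root column carries a copy of every earlier frame, and hence of each $G_b\circ\Pi$ that was introduced, all with one common copy of $\Pi$. Rows introduced later lie below root rows introduced earlier. Number the rounds from last to first, let $s_i$ be the last root row introduced in round $i$, and put $s_{n+1}=\mathsf r_\Pi$. Every solution then yields a solution of $M_n$ with the same roots.

**Step 2: the reduction.** The frame $\Gamma_\varphi$ has a symbol $e[f]$ for each symbol $e$ of $M_n$ and each Boolean function $f$ that depends on at most $N+1$ of the variables. Its roots are $s_1[1]$ and $m[1]$. Its constraints are:

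- **(C1)** $a[f]\le\bigvee_u a_u[f']$, for each cover $a\le\bigvee_u a_u$ of $M_n$ and $f\le f'$.
- **(C2)** $s_i[1]\le\bigvee_{b=0}^N r_{i,b}[\sigma_b]$, whenever $\bigvee_b\sigma_b=1$.
- **(R1)** $\bigwedge_u e_u[f_u]\le c[f]$, for each rule $\bigwedge_u e_u\le c$ of $M_n$, provided $f\le f_u$ whenever $e_u$ is a column.
- **(R2)** $a[f]\le c[f']$, for a row $a$ and a column $c$, whenever $f\wedge f'=0$.
- **(R3)** $c[f_1]\wedge c[f_2]\wedge c[f_3]\le c[f]$, whenever $f\wedge\gamma\le f_1\vee f_2\vee f_3$ for some clause $\gamma$ of $\varphi$.

It is computable in polynomial time.

Suppose that an assignment $\omega$ satisfies $\varphi$, and take any solution of $M_n$. Interpret $e[f]$ as $e$ if $f(\omega)=1$. Otherwise, interpret a row as the meet of all rows and all values at stage $0$, and a column, at stage $d$, as the join of all rows and all values at stage $d$. Every constraint holds. So $\Gamma_\varphi$ is open.

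It remains to show that $\Gamma_\varphi$ is void with a bound linear in $n$ when $\varphi$ is unsatisfiable. Fix a solution. Let $w$ be a set of literals and $I\subseteq w$ with $|I|\le N$. We also read $I$ as a conjunction. Put

$$R^d(w,I,i)=s_i[1]\wedge\bigwedge_{\ell\in w}m[I\wedge\neg\ell]^d .$$

Say that $(w,I,i)$ is *refuted with loss $\lambda$* if $R^d(w,I,i)\le m[I]^{d+\lambda}$ for all $d$.

**Step 3: shortening $I$.** Let $I=\{\ell_1,\dots,\ell_N\}$, let $I_b=I\setminus\{\ell_b\}$, and let $i\le n$. We claim:

> If all $(w,I_b,i+1)$ are refuted with loss $\lambda$, then $(w,I,i)$ is refuted with loss $\lambda+3D_0$.

Put $\sigma_0=I$ and $\sigma_b=\ell_1\wedge\dots\wedge\ell_{b-1}\wedge\neg\ell_b$. These functions partition $1$, and $I_b\le I\vee\sigma_b$. Below, a subscript $(b)$ refers to copy $(i,b)$. Fix a stage $h$. We interpret $F(g+1,X)\circ\Pi$.

Each row $a$ of $\Pi$ becomes $a[1]$. The rows of $F(g+1,X)$ become

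$$A_\epsilon=R^h(w,I,i),\qquad A_p=\bigvee_b a_{p,(b)}[\sigma_b]\quad(p\ne\epsilon),$$

where $b=0$ is included only if $p\in T_j$. The unmarked columns become

$$C_Y=s_{i+1}[1]\wedge\bigwedge_{b\ge1}c_{Y,(b)}[\sigma_b]\wedge\bigwedge_{\ell\in w}c_{Y\cap T_j,(0)}[I\wedge\neg\ell].$$

For $e\le g$, the marked column $k_{e,Z}$ becomes $K_{e,Z}=\bigwedge_b k_{e,Z,(b)}[\sigma_b]$. The meet is over those $b\ge1$ for which $G_b$ has that column. The columns that it carries are defined by the same meet. Thus all $b\ge1$ occur if $e<g$, while $K_{g,X_b}=m[\sigma_b]$.

The root column becomes $m[I]$, carrying the columns $\kappa[I]$ of the shared copy of $\Pi$. As stage $d$ of the root column and of the columns it carries, we use stage $h+\lambda+d$. For all other columns we use stage $h+d$.

The covers follow from (C1) and (C2). We check that the rules hold with delay $3$.

- The rules of $\Pi$, the rules among the $C_Y$, and the rules $K_{e,Z'}\wedge C_Z\le K_{e+1,Z}$ for $e<g$ hold meetand by meetand, by (R1).
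- Consider a rule that puts $A_p$, with $p\neq\epsilon$, below a column. Compare each joinand with each meetand. They are related by (R1) if they come from the same copy, and by (R2) otherwise. For the root column, use $a_{p,(0)}\le c_{X\cap T_j,(0)}\le m$. The meetand $s_{i+1}[1]$ is handled by (C1).
- For $A_\epsilon\le C_Y$, note that $s_i[1]$ lies below $s_{i+1}[1]$ and below every $r_{i,b}[1]$. This handles the meetands with $b\ge1$. The remaining ones follow from $A_\epsilon\le r_{i,0}[1]\wedge m[I\wedge\neg\ell]$ and the rules $r_{i,0}\wedge m\le c_{\varnothing,(0)}\le c_{Y\cap T_j,(0)}$.
- Finally, consider $K_{g,X_b}\wedge C_X\le m[I]$. By (R1) and then (R3), the left side lies below

$$s_{i+1}[1]\wedge m[\sigma_b]\wedge\bigwedge_{\ell\in w}m[I\wedge\neg\ell]\ \le\ R(w,I_b,i+1).$$

  This costs two stages. The hypothesis puts it below $m[I_b]$ at a cost of $\lambda$ stages, and (R3) puts it below $m[I]$ in one more. The shift of the root column absorbs $\lambda$.

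Voidness of $F(g+1,X)\circ\Pi$ gives $A_\epsilon\le m[I]^{h+\lambda+3D_0}$, which is the claim.

**Step 4: induction over assignments.** Let $\varphi$ be unsatisfiable. We show that if $w$ assigns $x_1,\dots,x_v$ and $|I|<N$, then $(w,I,v+1)$ is refuted with loss $1+(n-v)(3D_0+2)$.

If $v=n$, then $w$ falsifies a clause, and (R3) gives loss $1$.

Let $v<n$, and let $\lambda$ be the loss for $v+1$. For $\ell\in\{x_{v+1},\neg x_{v+1}\}$, the triple $(w\cup\{\ell\},I\cup\{\ell\},v+1)$ is refuted with loss $\lambda+3D_0$. If $|I|+1=N$, this follows from Step 3. Otherwise it follows from $s_{v+1}[1]\le s_{v+2}[1]$. By (R2) and (R3),

$$R^d(w,I,v+1)\le R^{d+1}(w\cup\{\ell\},I\cup\{\ell\},v+1).$$

Also $m[I\wedge x_{v+1}]\wedge m[I\wedge\neg x_{v+1}]\le m[I]$ is an instance of (R3). This completes the induction.

For $v=0$ we obtain $s_1[1]\le m[1]^D$ with $D=1+n(3D_0+2)$. Lemma 1 finishes the reduction. ∎

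**Proof of Theorem 1.** Suppose that the problem is not coNP-hard. We show by induction on $T$ that all $E(T,X)$ are persistent. For one node this is Lemma 3(1). Otherwise, Lemma 3(2) and Lemma 4 show by induction on $g$ that all $F(g,X)$ are persistent, and Lemma 3(3) applies. So all $E(T,X)$ are open, contrary to Lemma 2. ∎

## 4 Laws with a Flat Side

A flat term may conjoin many disjunctions. A counterexample must then satisfy several independent covers, whereas the frames of Section 3.2 give the root only one cover by its children. We add covers one at a time.

Throughout this section, assume ETH and assume that entailment in $\mathcal K$ is decidable in polynomial time. Fix a flat term $P=D_1\wedge\dots\wedge D_p$, where each $D_\gamma$ is a join of meets of variables. We show that every nontrivial inclusion $P\le Q$ fails in $\mathcal K$.

Let $\mathcal Q$ be the class of lattices with $0$ that satisfy all entailments of $\mathcal K$. It is closed under products, ultraproducts, elementary extensions and principal filters. It contains every finitely generated sublattice of a member of $\mathcal K$, so it has the same entailments as $\mathcal K$. Homomorphisms preserve $0$.

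We evaluate terms in the lattice $\mathrm{Id}(L)$ of ideals of $L$, identifying elements with principal ideals. A homomorphism $L\to L'$ induces a lattice homomorphism $\mathrm{Id}(L)\to\mathrm{Id}(L')$ by taking generated ideals.

### 4.1 Locally Boolean extensions

A *site* is a triple $(L,\mathfrak b,\mathfrak a)$ with $L\in\mathcal Q$ and ideals $\mathfrak b\subsetneq\mathfrak a$. For a Boolean condition $\psi$, we write $\psi\,?\,\mathfrak x:\mathfrak y$ for the function that equals $\mathfrak x$ where $\psi$ holds and $\mathfrak y$ elsewhere.

**Lemma 5.** *For every $c\ge2$ there is $d$ with the following property. For each site $(L,\mathfrak b,\mathfrak a)$ there are a lattice $L^*\in\mathcal Q$, disjoint nonempty sets $V_1,\dots,V_d$ of propositional variables, and an ideal $[f]$ of $L^*$ for each $\mathrm{Id}(L)$-valued function $f$ of at most $c$ of these variables, such that:*

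- **(X1)** *For each set $S$ of at most $c$ variables, $f\mapsto[f]$ is induced on functions of $S$ by a homomorphism $L^{2^S}\to L^*$. Moreover, $[\mathfrak b]\ne[\mathfrak a]$.*
- **(X2)** *If $f$ depends on fewer than $c$ variables, then $\bigcap_{x\in V_i}[x\,?\,f:L]=[f]$ for each $i$.*
- **(X3)** *For all $x_1\in V_1,\dots,x_d\in V_d$ there are $i\neq i'$ with the following property. If $f,g$ are functions of a common set of at most $c$ variables including $x_i,x_{i'}$, and they agree wherever $x_i\wedge x_{i'}$ is false, then $[f]=[g]$.*

*Proof.* Let entailment be decidable in time $O(s^e)$ on inputs of size $s$, with $e\ge1$. Under ETH there is $d$ such that no algorithm decides in time $O(|G|^{(c+1)e})$ whether a graph $G$ with nonempty color classes $V_1,\dots,V_d$ has a clique meeting all classes (Impagliazzo et al., 2001; Chen et al., 2006).

Choose $a\in\mathfrak a\setminus\mathfrak b$ and a finite $F\subseteq L$ containing $0$ and $a$. Given $G$, regard its vertices as propositional variables. Introduce a name $[f]$ for each $F$-valued function of at most $c$ of them. Impose the following axioms, whenever the functions involved have names:

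- $[f]\wedge[g]=[f\wedge g]$ and $[f]\vee[g]=[f\vee g]$, if $f,g$ together depend on at most $c$ variables;
- $\bigwedge_{x\in V_i}[x\,?\,f:y]\le[f]$, for $y\in F$ and $f$ depending on fewer than $c$ variables;
- the equalities in (X3), for every nonadjacent pair from different classes.

For fixed $F$, this ontology has size $O(|G|^{c+1})$. Ask whether it entails $[a]\le\bigvee_{b\in F\cap\mathfrak b}[b]$.

If $G$ has a clique meeting all classes, evaluation at its characteristic assignment is a countermodel in $L$. By the choice of $d$, the entailment must therefore also fail for some graph without such a clique. Take a countermodel and restrict it to the principal filter above $[0]$.

View these countermodels as many-sorted structures, with the graph as one sort and a function symbol for each map $\{0,1\}^c\to L$. Take an ultraproduct over $F$, using an ultrafilter that contains $\{F:F\supseteq F_0\}$ for each finite $F_0$. Then take a $(|L|+\aleph_0)^+$-saturated elementary extension. All the axioms now hold for $L$-valued functions, and no $[b]$ with $b\in\mathfrak b$ lies above $[a]$. Passing to generated ideals gives (X1) and (X3).

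For (X2), let $z$ belong to the intersection. For each $x\in V_i$ there are an $L$-valued selection $f'$ from $f$ and $y\in L$ with $z\le[x\,?\,f':y]$. These conditions on $x$ form a directed family. By saturation, one pair $(f',y)$ works for all $x$. Hence $z\le[f']$. The other inclusion is clear. ∎

By (X1), any calculation involving at most $c$ variables can be done pointwise.

### 4.2 Layers

A nonempty class of sites is *ambient* if it is closed under three operations: ultraproducts, passage along homomorphisms that keep the two ideals distinct, and shrinking to $\mathfrak b\subseteq\mathfrak b'\subsetneq\mathfrak a'\subseteq\mathfrak a$. The class of all sites is ambient.

A *$Q$-layer* in $(L,\mathfrak b,\mathfrak a)$ is a pair of ideals $\mathfrak b\subseteq\mathfrak u\subsetneq\mathfrak j\subseteq\mathfrak a$ such that

$$\text{for each }z\in\mathfrak j\text{ there is a valuation }\bar y\text{ in }\mathfrak a\text{ with }z\le P(\bar y)\text{ and }Q(\bar y)\in\mathfrak u.\tag{2}$$

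Taking $z\notin\mathfrak u$ shows that $P\le Q$ fails. So Theorem 2 follows from the next lemma.

**Lemma 6.** *If $P\le Q$ is nontrivial, then every ambient class contains a site with a $Q$-layer.*

The proof is by induction on $Q$ and occupies the rest of the section.

If $Q$ is a variable, take $(\mathfrak u,\mathfrak j)=(\mathfrak b,\mathfrak a)$, and give $Q$ the value $0$ and all other variables the value $z$. If $Q$ is a meet, use a layer for a meetand that is not trivially above $P$.

So let $Q=Q_1\vee Q_2$, where the lemma holds for $Q_1$ and $Q_2$. For each $\gamma$, the inclusion $D_\gamma\le Q$ is nontrivial. Hence $D_\gamma$ has a joinand $\bigwedge Y_\gamma$ such that $Q$ is false when exactly $Y_\gamma$ is true.

Call a site $(L,\mathfrak m,\mathfrak s)$ *rich* if $(\mathfrak m,\mathfrak s)$ itself is both a $Q_1$-layer and a $Q_2$-layer in it. Richness passes along homomorphisms that keep the two ideals distinct.

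**Claim 1.** *Every ambient class $\mathcal S$ contains a rich site.*

*Proof.* Let $\mathcal S_n$ consist of the sites $(L,\mathfrak m,\mathfrak s_0)$ that admit ideals $\mathfrak s_0\subseteq\dots\subseteq\mathfrak s_n$ such that:

- $(L,\mathfrak m,\mathfrak s_n)\in\mathcal S$;
- for $l<n$, each $z\in\mathfrak s_l$ has a valuation $\bar y$ in $\mathfrak s_{l+1}$ with $z\le P(\bar y)$ and $Q_\beta(\bar y)\in\mathfrak m$, where $\beta\equiv n-l\pmod 2$.

Each $\mathcal S_n$ has the three closure properties, and $\mathcal S_0=\mathcal S$. If $\mathcal S_n$ is nonempty, the induction hypothesis gives one of its sites a $Q_\beta$-layer $(\mathfrak u,\mathfrak j)$ with $\beta\equiv n+1 \pmod 2$. Then $(L,\mathfrak u,\mathfrak j)\in\mathcal S_{n+1}$.

Take a nonprincipal ultraproduct of these structures over even $n$. In it, $\mathfrak m$ and $\bigcup_{l\in\mathbb N}\mathfrak s_l$ form a rich site of $\mathcal S$. ∎

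A triple of ideals $(\mathfrak h,\mathfrak r,\mathfrak c)$ is a *leg* if, for each $z\in\mathfrak h$ and $\beta\in\{1,2\}$, there is a valuation $\bar y$ in $\mathfrak h$ with $z\le P(\bar y)$ and $Q_\beta(\bar y\vee\mathfrak r)\subseteq\mathfrak c$. Here $\mathfrak r$ is joined to every variable.

**Claim 2.** *In a site $(L,\mathfrak b,\mathfrak a)$, let $(\mathfrak h_\beta,\mathfrak r_\beta,\mathfrak c_\beta)$ be legs for $\beta=1,2$. Let $\mathfrak o,\mathfrak g_1,\dots,\mathfrak g_p,\mathfrak h_1,\mathfrak h_2,\mathfrak j\subseteq\mathfrak a$, and put $\mathfrak u=\mathfrak o\vee\mathfrak h_1\vee\mathfrak h_2$. Suppose that, for all $\beta$ and $\gamma$:*

- *(a) $\mathfrak o\vee\mathfrak h_{3-\beta}\vee\mathfrak g_\gamma\subseteq\mathfrak r_\beta$;*
- *(b) $\mathfrak b\subseteq\mathfrak u\subsetneq\mathfrak j\subseteq\mathfrak u\vee\mathfrak g_\gamma$;*
- *(c) $\mathfrak c_\beta\cap\bigcap_{\delta=1}^p\bigl(\mathfrak u\vee\bigvee_{\delta'\ne\delta}\mathfrak g_{\delta'}\bigr)\subseteq\mathfrak u$.*

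*Then $(\mathfrak u,\mathfrak j)$ is a $Q$-layer.*

*Proof.* Given $z\in\mathfrak j$, choose $o\in\mathfrak o$, $z_\beta\in\mathfrak h_\beta$ and $g_\gamma\in\mathfrak g_\gamma$ with $z\le o\vee z_1\vee z_2\vee g_\gamma$ for all $\gamma$. Let $\bar y^\beta$ be the valuation that leg $\beta$ provides for $z_\beta$ and $Q_\beta$. Give each variable $y$ the value

$$o\vee y^1\vee y^2\vee\bigvee\{g_\gamma:y\in Y_\gamma\}.$$

Then $D_\gamma\ge o\vee g_\gamma\vee z_1\vee z_2\ge z$ for every $\gamma$, so $P\ge z$.

By (a), $Q_\beta\in\mathfrak c_\beta$. All variables outside $Y_\delta$ lie in $\mathfrak u\vee\bigvee_{\delta'\ne\delta}\mathfrak g_{\delta'}$. Since $Q$ is false under $Y_\delta$, its value also lies in this ideal. By (c), both $Q_1$ and $Q_2$ lie in $\mathfrak u$. ∎

### 4.3 Adding one cover at a time

**Definition 5 (fork).** A *$k$-fork with $n$ legs* in a site $(L,\mathfrak m,\mathfrak s)$ consists of the following subideals of $\mathfrak s$: ideals $\mathfrak d_i\subseteq\mathfrak l_i$ for $1\le i\le n$, ideals $\mathfrak f_\alpha\supseteq\mathfrak f_0$ for $0\le\alpha\le k$, and an ideal $\mathfrak j$. Put

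$$\mathfrak l=\bigvee_i\mathfrak l_i,\qquad\mathfrak u=\mathfrak l\vee\mathfrak f_0,\qquad\mathfrak r_i=\bigvee_{i'\ne i}\mathfrak l_{i'}\vee\bigvee_\alpha\mathfrak f_\alpha,\qquad\mathfrak c_i=\mathfrak d_i\vee\mathfrak r_i .$$

We require:

- **(F1)** $\mathfrak m\subseteq\mathfrak f_0\vee\bigvee_i\mathfrak d_i$ and $\mathfrak u\subsetneq\mathfrak j$. Also $\mathfrak j\subseteq\mathfrak l\vee\mathfrak f_\alpha$ for $\alpha\ge1$.
- **(F2)** Each $(\mathfrak l_i,\mathfrak r_i,\mathfrak c_i)$ is a leg.
- **(F3)** $\mathfrak j\cap\mathfrak c_i\subseteq\mathfrak u$ for each $i$.
- **(F4)** If $k\ge1$, then $\bigcap_{\alpha=1}^k\bigl(\mathfrak j\vee\bigvee_{\alpha'\ne\alpha}\mathfrak f_{\alpha'}\bigr)=\mathfrak j$.
- **(F5)** For all $0\le\alpha\le k$ and $S\subseteq\{1,\dots,n\}$,

$$(\mathfrak l\vee\mathfrak f_\alpha)\cap\bigcap_{i\in S}\mathfrak c_i=\mathfrak f_\alpha\vee\bigvee_{i\in S}\mathfrak d_i\vee\bigvee_{i\notin S}\mathfrak l_i .$$

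A $p$-fork with two legs gives a $Q$-layer: apply Claim 2 with $\mathfrak o=\mathfrak f_0$, $\mathfrak h_\beta=\mathfrak l_\beta$ and $\mathfrak g_\gamma=\mathfrak f_\gamma$. Condition (c) follows from (F3) and (F4). The next claim therefore completes the proof of Lemma 6 by contradiction.

**Claim 3.** *Let $\mathcal S$ be an ambient class in which no site has a $Q$-layer. Then for all $k\ge0$ and $n\ge1$, some rich site of $\mathcal S$ has a $k$-fork with $n$ legs.*

*Proof.* We use induction on $k$.

For $k=0$, take a rich site $(L,\mathfrak m,\mathfrak s)\in\mathcal S$ and map it diagonally into $L^{n+1}$. Let $\mathfrak l_i$ and $\mathfrak d_i$ be $\mathfrak s$ and $\mathfrak m$ in coordinate $i$, and $0$ elsewhere. Let $\mathfrak f_0$ be $\mathfrak m$ in the last coordinate and $0$ elsewhere. Let $\mathfrak j=\mathfrak s^{n+1}$. The conditions hold coordinatewise.

For the step from $k$ to $k+1$, put $c=n+p+2$ and take $d$ from Lemma 5. By induction, some rich site $(L,\mathfrak m,\mathfrak s)\in\mathcal S$ has a $k$-fork with $d$ legs. Apply Lemma 5 to $(L,\mathfrak u,\mathfrak j)$. Since $[\mathfrak u]\neq[\mathfrak j]$, the triple $(L^*,[\mathfrak m],[\mathfrak s])$ is a rich site of $\mathcal S$. We build the new fork there.

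**Step 1: a maximal partial choice.** For $w=(x_1,\dots,x_v)$ with $x_i\in V_i$, and a subset $I$ of its entries with $|I|\le n$, put

$$R(w,I)=[I\,?\,\mathfrak j:\mathfrak s]\cap\bigcap_{i\le v}[I\wedge\neg x_i\,?\,\mathfrak c_i:L].$$

Call $(w,I)$ *alive* if $R(w,I)\not\subseteq[I\,?\,\mathfrak u:\mathfrak s]$. The empty pair is alive. No pair with $v=d$ is alive, by (F3) and (X3).

Suppose that $(w,I)$ is alive with $v<d$ and $|I|<n$. For each $x\in V_{v+1}$ we have $R(w,I)\subseteq R(wx,I\cup\{x\})$. By (X2), one of the pairs $(wx,I\cup\{x\})$ is alive.

Apply this to an alive pair with $|I|<n$ and $v$ maximal. We obtain an alive pair $(w,I)$ with $I=\{\ell_1,\dots,\ell_n\}$ such that no $(w,I_b)$ is alive, where $I_b=I\setminus\{\ell_b\}$. Fix this pair. Put $\sigma_b=\ell_1\wedge\dots\wedge\ell_{b-1}\wedge\neg\ell_b$. The conditions $I,\sigma_1,\dots,\sigma_n$ partition the assignments.

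**Step 2: a long meet equals a long join.** Fix $\alpha\le k$ and a function $g$ that takes one of the values $\mathfrak m,\mathfrak s$ on each $\sigma_b$.

A *labelling* is a tuple $\lambda=(\lambda_1,\dots,\lambda_d)$ in which each $\lambda_i$ is true, false or, for $i\le v$, the variable $x_i$. Define

$$\nu_{\alpha,g}(\lambda)=[I\,?\,\mathfrak f_\alpha:g]\vee\bigvee_i[I\,?\,(\lambda_i\,?\,\mathfrak l_i:\mathfrak d_i):0],$$

$$\mu_{\alpha,g}(\lambda)=[I\,?\,\mathfrak l\vee\mathfrak f_\alpha:g]\cap\bigcap_i[I\wedge\neg\lambda_i\,?\,\mathfrak c_i:L].$$

We omit the subscripts for the moment. Comparing joinands with meetands and using (F1) gives $[\mathfrak m]\subseteq\nu(\lambda)\subseteq\mu(\lambda)\subseteq[\mathfrak s]$. We prove

$$\nu(\lambda)=\mu(\lambda)\tag{3}$$

by induction on the number of variables in $\lambda$. With at most $p+1$ variables, (3) holds pointwise by (F5).

Otherwise, choose distinct positions $i_1,\dots,i_p,j_1,j_2$ labelled by variables, and put

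$$\mathfrak g_\gamma=[I\wedge\neg x_{i_\gamma}\,?\,\mathfrak l_{i_\gamma}:0],\qquad\mathfrak h_\beta=[I\wedge x_{j_\beta}\,?\,\mathfrak l_{j_\beta}:0].$$

Let $\mathfrak o$ be $\nu(\lambda)$ with the joinand at each position $j_\beta$ replaced by $[I\wedge\neg x_{j_\beta}\,?\,\mathfrak d_{j_\beta}:0]$. Then $\nu(\lambda)=\mathfrak o\vee\mathfrak h_1\vee\mathfrak h_2$. By (F2), computed pointwise,

$$\bigl(\mathfrak h_\beta,\ [I\wedge x_{j_\beta}\,?\,\mathfrak r_{j_\beta}:L],\ [I\wedge x_{j_\beta}\,?\,\mathfrak c_{j_\beta}:L]\bigr)$$

is a leg. Condition (a) of Claim 2 holds joinand by joinand.

Making position $i_\gamma$ true removes a variable, so by induction

$$\mu(\lambda)\subseteq\mu(\lambda[i_\gamma:=\text{true}])=\nu(\lambda[i_\gamma:=\text{true}])=\nu(\lambda)\vee\mathfrak g_\gamma .$$

Next, $\nu(\lambda)\vee\bigvee_{\delta'\ne\delta}\mathfrak g_{\delta'}$ lies below every meetand of $\mu(\lambda)$, except possibly those at positions $i_{\delta'}$ with $\delta'\ne\delta$. The intersection of these ideals over $\delta$ therefore lies in $\mu(\lambda)$. Again by induction,

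$$[I\wedge x_{j_\beta}\,?\,\mathfrak c_{j_\beta}:L]\cap\mu(\lambda)=\mu(\lambda[j_\beta:=\text{false}])=\nu(\lambda[j_\beta:=\text{false}])\subseteq\nu(\lambda).$$

This is condition (c). If (3) failed, condition (b) would hold with $\mu(\lambda)$ as the upper ideal. Then $(\nu(\lambda),\mu(\lambda))$ would be a $Q$-layer in a site of $\mathcal S$, which is excluded. This proves (3).

**Step 3: the new fork.** From now on, let $\lambda_i=x_i$ for $i\le v$, let $\lambda_i$ be true for $i>v$, and omit $\lambda$. Define

$$\mathfrak l_b^+=[\sigma_b\,?\,\mathfrak s:0],\qquad\mathfrak d_b^+=[\sigma_b\,?\,\mathfrak m:0],\qquad\mathfrak j^+=R(w,I),$$

$$\mathfrak f_\alpha^+=[I\,?\,\mathfrak f_\alpha:0]\vee\bigvee_i[I\,?\,(\lambda_i\,?\,\mathfrak l_i:\mathfrak d_i):0]\quad(\alpha\le k),\qquad\mathfrak f_{k+1}^+=[I\,?\,\mathfrak j:0].$$

Then $\mathfrak f_0^+\subseteq\mathfrak f^+_\alpha$ for all $\alpha\le k+1$. For $\alpha\le k$, equation (3) gives $\mathfrak l^+\vee\mathfrak f_\alpha^+=\nu_{\alpha,\mathfrak s}=\mu_{\alpha,\mathfrak s}$.

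The join of all $\mathfrak f_\alpha^+$ is $[I\,?\,\mathfrak j\vee\bigvee_\alpha\mathfrak f_\alpha:0]$. Hence $\mathfrak r_b^+$ and $\mathfrak c_b^+$ come from functions of the variables in $I$ alone. On $\sigma_b$ their values are $0$ and $\mathfrak m$ respectively. We verify the five conditions.

*(F1).* The inclusion of $[\mathfrak m]$ follows from the old (F1). The ideal $\mathfrak u^+=\nu_{0,\mathfrak s}$ lies in $R(w,I)$ and in $[I\,?\,\mathfrak u:\mathfrak s]$. As $(w,I)$ is alive, $\mathfrak u^+\subsetneq\mathfrak j^+$. For $1\le\alpha\le k$, the old (F1) gives $\mathfrak j^+\subseteq\mu_{\alpha,\mathfrak s}=\mathfrak l^+\vee\mathfrak f^+_\alpha$. Finally, $\mathfrak j^+\subseteq[I\,?\,\mathfrak j:\mathfrak s]=\mathfrak l^+\vee\mathfrak f^+_{k+1}$.

*(F2).* Use the valuations $[\sigma_b\,?\,y:0]$, where $\bar y$ is provided by richness of $(L,\mathfrak m,\mathfrak s)$, and compute pointwise.

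*(F3).* Where $I_b$ holds and $I$ fails, $\sigma_b$ holds, so $\mathfrak c_b^+$ has the value $\mathfrak m$ there. By the old (F1), $\mathfrak m$ lies in $\mathfrak j$ and in every $\mathfrak c_i$. Since $(w,I_b)$ is not alive,

$$R(w,I)\cap\mathfrak c_b^+\subseteq R(w,I_b)\subseteq[I_b\,?\,\mathfrak u:\mathfrak s]\subseteq[I\,?\,\mathfrak u:\mathfrak s].$$

Together with the meetands of $R(w,I)$, this gives $\mathfrak j^+\cap\mathfrak c_b^+\subseteq\mu_{0,\mathfrak s}=\mathfrak u^+$.

*(F4).* This is immediate if $k=0$. Otherwise, the term with index $\alpha\le k$ lies in $[I\,?\,\mathfrak j\vee\bigvee_{\alpha'\ne\alpha}\mathfrak f_{\alpha'}:\mathfrak s]$. By the old (F4), these terms intersect inside $[I\,?\,\mathfrak j:\mathfrak s]$. The term with index $k+1$ lies in every $[I\wedge\neg x_i\,?\,\mathfrak c_i:L]$. So the whole intersection is $R(w,I)$.

*(F5).* For $\alpha=k+1$, compute pointwise. For $\alpha\le k$, let $g$ be $\mathfrak m$ on the $\sigma_b$ with $b\in S$, and $\mathfrak s$ on the others. The left side is $\mu_{\alpha,g}$ and the right side is $\nu_{\alpha,g}$. They are equal by (3). ∎

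This proves Lemma 6, and with it Theorem 2.

## 5 Consequences

**Corollary 1 (dichotomy).** *Let $\Lambda$ be a set of inclusions between terms that are valid under the set semantics. Suppose that each has a linear or flat left side, or a right side of one of the dual shapes. Under ETH, entailment over the lattices satisfying $\Lambda$ is decidable in polynomial time iff every member of $\Lambda$ is trivial.*

*Proof.* If all members are trivial, this is entailment over all lattices. Otherwise apply Theorem 1, Theorem 2 or a dual. ETH implies $\mathrm P\ne\mathrm{NP}$. ∎

**Corollary 2.** *Let $\mathcal V$ be a nontrivial variety of lattices that is modular, $n$-distributive, meet-semidistributive, join-semidistributive or locally finite. Then the uniform word problem of $\mathcal V$ is coNP-hard, and so is its equational theory when terms are given as circuits.*

*Proof.* Acyclic definitions are circuits, so by Theorem 1 and its dual it suffices to find suitable laws. Example 1 covers the first two cases.

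Let $\mathcal V$ be meet-semidistributive. Following Jónsson and Rival (1979), put $y_0=y$, $z_0=z$, $y_{n+1}=y\vee(x\wedge z_n)$ and $z_{n+1}=z\vee(x\wedge y_n)$. In the free lattice of $\mathcal V$, the ideals generated by these two chains have the same meet with $x$. Ideal lattices belong to $\mathcal V$, so semidistributivity gives a law $x\wedge(y\vee z)\le y_n$ for some $n$. It fails in $M_3$. The join-semidistributive case is dual.

Let $\mathcal V$ be locally finite. Put instead $y_{n+1}=y\wedge(x\vee z_n)$ and $z_{n+1}=z\wedge(x\vee y_n)$. These terms are linear and form descending chains, so some $y_n\le y_{n+1}$ is a law of $\mathcal V$.

No such inclusion is trivial. This is clear for $n=0$. If it were trivial for some $n\geq1$, so would be $y\wedge(x\vee z_{n-1})\le x\vee z_n$. Whitman's (1941) condition says that, in a free lattice, $a\wedge b\le c\vee d$ forces $a$ or $b$ below $c\vee d$, or $a\wedge b$ below $c$ or $d$. Three of these alternatives fail here in the two-element lattice. The fourth gives $z_{n-1}\le x\vee z_n\le x\vee y_{n-1}$, and hence $z_{n-1}\le z_n$. By symmetry and induction, this is impossible. ∎

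## 6 Related Work

The question comes from Le Duc and Brieulle (2025), who separate distributivity from the product and coproduct properties. The polynomial algorithms for the case without distributivity descend from Skolem (1920) and Whitman (1941); see Freese et al. (1995). Guilloud and Kunčak (2024) treat orthologic with axioms. Van der Berg et al. (2023) study a description logic over concept lattices.

The closest lower bounds that we know concern particular classes. Hunt et al. (1987) prove coNP-hardness of equivalence for each nontrivial finite or distributive lattice. Herrmann (2022) proves NP-hardness of refutability for simple complemented modular lattices of finite height. He also notes that a lower bound is open for the varieties generated by all subspace lattices in a given characteristic. Corollary 2 gives NP-hardness there for his *unnested terms*, which are circuits. It does not settle the question for ordinary terms, and it is in this respect weaker than the earlier results on the classes they cover.

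Several ingredients are classical. The lattice of closed sets in Lemma 2 is the usual finite countermodel for a lattice term. Approximating a meet-preserving map in stages goes back to McKenzie (1972). Forks are modelled on Day's doubling construction (Day, 1977). Naming all functions of boundedly many variables is the familiar local consistency method from constraint satisfaction. Our contribution is the use of these tools to turn an unspecified weak law into a lower bound, through Lemma 4 and Claim 3.

## 7 Conclusion and Future Work

When all concepts are objects, distributivity cannot be replaced by any nontrivial law with a linear or flat left side, or a right side of the dual shape, without losing tractability. For linear sides and their duals this assumes only $\mathrm P\neq\mathrm{NP}$. For flat sides and their duals it assumes ETH. This supports the part of Le Duc and Brieulle's conjecture that concerns disjunction: for these shapes, the whole interaction with conjunction has to be given up.

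We have not proved that *every* nontrivial lattice law causes intractability. The remaining laws conjoin deeply nested disjunctions on the left and also disjoin deeply nested conjunctions on the right. In Claim 2, each conjunct of $P$ is handled by a two-valued assignment, and we do not know how to replace these by arbitrary counterexamples. We also leave open whether Theorem 2 can be improved to coNP-hardness. Our results do not address the interaction between existential and universal restrictions.

## References

Baader, F., Brandt, S., and Lutz, C. (2005). Pushing the $\mathcal{EL}$ envelope. In *Proc. IJCAI*.

van der Berg, I., De Domenico, A., Greco, G., Manoorkar, K. B., Palmigiano, A., and Panettiere, M. (2023). Non-distributive description logic. arXiv:2307.09561.

Chen, J., Huang, X., Kanj, I. A., and Xia, G. (2006). Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72.

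Cosmadakis, S. S. (1988). The word and generator problems for lattices. *Information and Computation*, 77.

Day, A. (1977). Splitting lattices generate all lattices. *Algebra Universalis*, 7.

Freese, R., Ježek, J., and Nation, J. B. (1995). *Free Lattices*. American Mathematical Society.

Guilloud, S. and Kunčak, V. (2024). Orthologic with axioms. *Proceedings of the ACM on Programming Languages*, 8 (POPL).

Herrmann, C. (2022). On the complexity of equational decision problems for finite height complemented and orthocomplemented modular lattices. *Algebra Universalis*, 83:5.

Hunt III, H. B., Rosenkrantz, D. J., and Bloniarz, P. A. (1987). On the computational complexity of algebra on lattices. *SIAM Journal on Computing*, 16.

Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63.

Jónsson, B. and Rival, I. (1979). Lattice varieties covering the smallest non-modular variety. *Pacific Journal of Mathematics*, 82.

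Le Duc, C. and Brieulle, L. (2025). A new tractable description logic under categorical semantics. arXiv:2505.08916.

McKenzie, R. (1972). Equational bases and nonmodular lattice varieties. *Transactions of the American Mathematical Society*, 174.

Skolem, T. (1920). Logisch-kombinatorische Untersuchungen über die Erfüllbarkeit oder Beweisbarkeit mathematischer Sätze nebst einem Theoreme über dichte Mengen. *Videnskapsselskapets Skrifter I*, no. 4.

Whitman, P. M. (1941). Free lattices. *Annals of Mathematics*, 42.
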